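# Linear Contextual Bandits under Mixed Privacy Constraints: Algorithms, Optimality, and the Value of Public Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits in which a server faces $T$ users, each carrying a menu of $K$ arms in $\mathbb R^d$ chosen by an adaptive adversary. Each user is public with probability $p$ and otherwise requires $\epsilon$-local differential privacy (LDP). Let $a=p+\epsilon^2/d$, $b=p+\epsilon^2$ and $\Lambda=d\sqrt{T/a}$. For $T\ge d^2/a$ and polynomially large menus, we show that the minimax regret is
$$\frac{d^{3/4}\sqrt T}{(ab)^{1/4}}+\min\big\{\Lambda,\sqrt{\Lambda/p}\big\}$$
up to logarithmic factors, for every $p\in[0,1]$ and $\epsilon\in(0,1]$.

The rate has five regimes and is not governed by a single effective sample size. About $\epsilon\sqrt{T/d}$ public users are necessary and sufficient for regret of order $d\sqrt T/\epsilon$. Using both kinds of users can beat, by a factor of $\sqrt d$, every policy that privatizes everyone and every policy that learns from public users alone. The upper bound chains mutual information along Gaussian perturbations of the parameter. The lower bounds hide an arm aligned with the server's estimation error among exchangeable decoys.

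**Keywords:** Contextual bandits, Local differential privacy, Public data, Adaptive adversary, Minimax optimality.

## 1 Introduction

Many online services let users decide whether to share their data. Some disclose their full interaction, while the rest release only a randomized summary. A service that learns from both groups needs to know how much the first group is worth.

We consider this question for linear contextual bandits. User $t$ arrives with a menu of $K$ feature vectors in $\mathbb R^d$, and the mean reward of arm $x$ is $x^\top\theta$ for an unknown $\theta$. Menus may depend on the past. A random fraction $p$ of the users is public, and the others are protected by $\epsilon$-LDP.

Earlier work treats the two endpoints. For $p=1$ and polynomially many arms $K\ge d$, Jin (2026) shows that the minimax regret is $\widetilde\Theta(d^{3/4}\sqrt T)$. For $p=0$, Chen and Rakhlin (2025) attain $\widetilde O(d^{3/2}\sqrt T/\epsilon)$. To our knowledge, the minimax regret between the endpoints has remained open.

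Related problems suggest a simple answer. In mean estimation and convex optimization, the optimal rate is attained either by privatizing everyone or by discarding the private users (Lowy et al., 2024). In contextual pricing, the bound of Zhao et al. (2024) counts each private user as $\epsilon^2/d$ of a public one.

Neither rule holds here. To see why, suppose the adversary hides, among many random arms, one arm that points along the server's current estimation error. A private message says almost nothing about this arm. A public user exposes the whole menu, and with it part of the error. Public users therefore restrain the adversary even when they are far too few to help as ordinary samples.

### 1.1 Our contributions

Throughout, let
$$a=p+\frac{\epsilon^2}{d},\quad b=p+\epsilon^2,\quad \Lambda=d\sqrt{\frac Ta},\quad \Psi_1=\frac{d^{3/4}\sqrt T}{(ab)^{1/4}},\quad \Psi=\Psi_1+\min\big\{\Lambda,\sqrt{\Lambda/p}\big\}.\tag{1}$$

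First, we prove that regret $\widetilde O(\Psi)$ is attainable whenever $T\ge d^2/a$ (Theorem 2.1). The menu size enters only through logarithms, and each private user sends one bit. The result is information-theoretic: the policy comes from minimax duality and is not computationally efficient.

Second, we prove matching lower bounds (Theorems 3.1 and 3.2). For $T\ge d^3/\epsilon^2$ and $T^4\le K\le\mathrm{poly}(T)$, this gives the following rates, up to logarithmic factors. The last three rows need only $K\ge d$.

| Public fraction | Minimax regret |
|---|---|
| $p\le \epsilon/\sqrt{d^3T}$ | $d^{3/2}\sqrt T/\epsilon$ |
| $\epsilon/\sqrt{d^3T}\le p\le\epsilon/\sqrt{dT}$ | $d^{3/4}T^{1/4}/\sqrt{p\epsilon}$ |
| $\epsilon/\sqrt{dT}\le p\le\epsilon^2/d$ | $d\sqrt T/\epsilon$ |
| $\epsilon^2/d\le p\le\epsilon^2$ | $d^{3/4}\sqrt T/(p\epsilon^2)^{1/4}$ |
| $\epsilon^2\le p\le1$ | $d^{3/4}\sqrt{T/p}$ |

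Third, we show that the two groups together can be worth polynomially more than either standard baseline (Corollary 3.1).

**Literature review.** Related work and the origin of our tools are discussed in Appendix A.

Section 2 gives the model, the algorithm and the upper bound. Section 3 gives the lower bounds. Appendices B and C contain the proofs.

### 1.2 Notation

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, $[K]=\{1,\dots,K\}$ and $\|x\|_M=\sqrt{x^\top Mx}$. For a symmetric matrix, $M_+$ is its positive part and $M^\dagger$ its pseudo-inverse. We write $I(\cdot\,;\cdot)$ for mutual information and $\lesssim$ for inequality up to an absolute constant. We set $1/0=\infty$ and $L=\log(KT)$. The symbols $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide powers of $L$.

## 2 An upper bound on the regret

### 2.1 Problem setup

**Model setup.** Fix $d\ge1$, $K\ge2$, $T\ge3$, $p\in[0,1]$ and $\epsilon\in(0,1]$, all known to the server. An *environment* consists of a parameter $\theta\in\mathbb B$ and a possibly randomized adversary. Round $t$ proceeds as follows.

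1. The adversary chooses a menu $A_t=(x_{t,1},\dots,x_{t,K})\in\mathbb B^K$. It knows $\theta$ and everything published, played or sent in earlier rounds. It does not see the server's internal coins.
2. The user's type $m_t\sim\mathrm{Bernoulli}(p)$ is drawn independently of the past and of $A_t$.
3. Using its history and coins, the server publishes an action rule and a channel $Q_t$. The rule runs on the user's device and maps $(A_t,m_t)$, possibly at random, to an index $i_t$. The arm $X_t=x_{t,i_t}$ yields a reward $r_t\in\{\pm1\}$ with conditional mean $X_t^\top\theta$.
4. Let $S_t=(A_t,i_t,r_t)$. The server observes $m_t$ and a message $W_t$. If $m_t=1$ then $W_t=S_t$, and otherwise $W_t\sim Q_t(\cdot\mid S_t)$.

Each channel has a standard Borel output space and must be $\epsilon$-LDP, that is, $Q_t(E\mid s)\le e^\epsilon Q_t(E\mid s')$ for all $s,s'$ and measurable $E$. The independent types follow the mixed privacy model of Zhao et al. (2024). Rewards in $[-1,1]$ reduce to signs by randomized rounding.

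**Performance metric.** The minimax regret is
$$\mathfrak R=\inf_{\text{policies}}\ \sup_{\text{environments}}\ \mathbb E\sum_{t=1}^T\Big(\max_{x\in A_t}x^\top\theta-X_t^\top\theta\Big).$$

**Assumption 2.1.** $T\ge d^2/a$.

The assumption is equivalent to $\Lambda\le T$ and implies $d^2\le2T$. We also use $a\le b\le da$ throughout.

### 2.2 The TS-Mixed algorithm

We first pass to a Bayesian problem. Let $\mathcal N\subset\mathbb B$ be a $T^{-2}$-net of size at most $(3T^2)^d$. Call an environment *discrete* if $\theta$ and all arms lie in $\mathcal N$.

Call a policy *binary* if in each round it publishes a map $\mathcal N^K\to[K]$ and a $\{\pm1\}$-valued function $f$ of the raw data, and a private user sends a random sign with mean $\epsilon f(S_t)/3$. This channel is $\epsilon$-LDP, since $(3+\epsilon)/(3-\epsilon)\le e^\epsilon$.

**Proposition 2.1.** Suppose that for every finitely supported prior on discrete environments, some binary policy has Bayesian regret at most $M$. Then $\mathfrak R\le M+O(1)$.

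Algorithm 1 is our binary policy for a given prior.

**Algorithm 1 (TS-Mixed).** *Input:* a prior and a level $z\in[1,\sqrt d]$. Set $\ell=\sqrt{2\log(2KT^3)}$ and $V_0=dI_d$. In round $t$:

a. *(Estimation.)* Let $\bar\theta$ and $\Sigma$ be the posterior mean and covariance of $\theta$ given the server's history. Let $\widetilde\Sigma=\Sigma+T^{-2}I_d$, and set
$$V_t=V_{t-1}+\widetilde\Sigma^{-1/2}\big(I_d-\widetilde\Sigma^{1/2}V_{t-1}\widetilde\Sigma^{1/2}\big)_+\widetilde\Sigma^{-1/2},\qquad w(x)=\|x\|_{V_t^{-1}}.$$
For each radius $\gamma\in\mathcal R=\{2^j:0\le j\le\lceil\log_2(2T)\rceil\}$, set
$$U_\gamma(A)=\max_{x\in A}\big\{x^\top\bar\theta+\min(2,\gamma\|x\|_{\widetilde\Sigma})\big\}.$$
Let $\gamma(\vartheta)$ be the least radius in $\mathcal R$ that is at least $\|\vartheta-\bar\theta\|_{\widetilde\Sigma^{-1}}$.

b. *(Action.)* Draw $\theta'$ from the posterior. If $p\Lambda\ge1$, the user plays a maximizer of $x^\top\theta'+2\ell z\,w(x)$ over $A_t$. If $p\Lambda<1$, the user plays an arm attaining $U_{\gamma(\theta')}(A_t)$. Ties go to the smallest index.

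c. *(Privatization.)* Let $u(x)=\Sigma^{1/2}x/\|x\|_\Sigma$, with $0/0=0$. Stack the following entries into one vector, whose norm is at most one:
$$\phi(S)=\tfrac13\Big(r,\ X,\ r\,u(X),\ u(X)X^\top,\ \big(U_\gamma(A)\big)_{\gamma\in\mathcal R}\big/\big(3\sqrt{|\mathcal R|}\big)\Big).$$
Append one coordinate to obtain a unit vector $\widetilde\phi(S)$. Draw a standard Gaussian vector $G$ and publish $f(S)=\operatorname{sgn}\langle G,\widetilde\phi(S)\rangle$.

### 2.3 Regret upper bound of TS-Mixed

**Theorem 2.1.** Suppose Assumption 2.1 holds. For a suitable $z$ and every finitely supported prior on discrete environments, Algorithm 1 has Bayesian regret $O(L^{5/2}\Psi)$. Consequently $\mathfrak R\lesssim L^{5/2}\Psi$.

The main difficulty is that the server draws $\theta'$ without seeing the menu, while the menu may be correlated with $\theta$. Public users reveal this correlation. Charging it to the entropy of $\theta$, however, is too costly, because that entropy is of order $d$.

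We instead charge it to noisy copies $\theta+sV_t^{-1/2}\zeta$ with $\zeta$ Gaussian and $s=z,2z,4z,\dots$. The server can gain only $\widetilde O(d/s^2)$ nats about the copy at level $s$. For $p\Lambda\ge1$, this leads to a regret of order
$$z\sqrt{\frac{dT}{a}}+\frac dz\sqrt{\frac Tb}+\frac{\sqrt d}{zp},$$
up to logarithmic factors. The three terms pay for the exploration bonus, for learning the noisy copy from rewards, and for the correlation between the menu and $\theta$. Optimizing over $z$ gives $\Psi$.

## 3 Minimax lower bounds on the regret

**Theorem 3.1 (Repeated menus).** Suppose Assumption 2.1 holds and $K\ge d$. Then $\mathfrak R\gtrsim\Psi_1/\log^3T$.

**Theorem 3.2 (Rare menus).** Suppose Assumption 2.1 holds and $K\ge T^4$. Then $\mathfrak R\gtrsim\Psi/\log^3T$.

**Sketch of proof.** The argument has three components.

- **S1.** When the law of the menu does not depend on $\theta$, any message can be simulated from one Gaussian linear measurement of $\theta$. The adversary can therefore maintain a Gaussian posterior that contains all the server knows.
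- **S2.** The adversary plants a noisy copy of the whitened posterior error among independent Gaussian decoys. The planted arm has high reward but is exchangeable with the decoys.
- **S3.** For Theorem 3.1, menus lie in up to $b/a$ orthogonal blocks and are renewed before the planted arms can be found. For Theorem 3.2, menus are fresh but rarely nonzero, so few public users see one.

**Corollary 3.1.** Let $p=\epsilon^2/d^{3/2}$, $T\ge d^{7/2}/\epsilon^2$ and $K=T^4$. Then $\mathfrak R=\widetilde\Theta(d\sqrt T/\epsilon)$. Every policy that privatizes all users, and every policy that ignores all private messages, has worst-case regret $\widetilde\Omega(d^{3/2}\sqrt T/\epsilon)$.

*Proof.* The first claim is the third row of the table. A policy that privatizes everyone can be run with $p=0$ by simulating the types, so Theorem 3.2 applies with $p=0$. A policy that ignores private messages can be run at any privacy level $\epsilon'>0$. Since $T\ge d^2/p$, letting $\epsilon'\to0$ in Theorem 3.1 gives $\widetilde\Omega(d^{3/4}\sqrt{T/p})$. ∎

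## 4 Conclusion

We determined, up to logarithmic factors, the minimax regret of linear contextual bandits with adaptive menus under mixed privacy constraints. Public users serve both as samples and as a check on the adversary, and the second role matters at a much smaller public fraction than the first.

Three questions remain open: whether the rate is attainable in polynomial time, what happens for $T<d^2/a$, and how the first two regimes change for menus smaller than $T^4$.

---

# Supplementary material

## A Literature review

### A.1 Linear contextual bandits

With obliviously chosen menus, regret $\widetilde O(\sqrt{dT})$ is attainable (Auer, 2002; Chu et al., 2011). For adaptive menus with $K\ge d$ and $T\ge d^2$, Jin (2026) obtains the rate $\sqrt{dT}\min\{\sqrt d,(d\log K)^{1/4}\}$, up to logarithms in $d$ and $T$. For polynomial $K$, this is the case $p=1$ of our result.

### A.2 Local privacy and public data

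Zheng et al. (2020) obtain regret of order $T^{3/4}$ under LDP, and Han et al. (2021) obtain order $\sqrt T$ under a diversity condition. Li et al. (2024) remove that condition for stochastic contexts and ask about large menus and adversarial contexts. Chen and Rakhlin (2025) attain $\widetilde O(d^{3/2}\sqrt T/\epsilon)$ in a framework that allows adversarial contexts. Our branch $p\Lambda<1$ recovers their rate and is included for completeness. Chen et al. (2025) give efficient algorithms for stochastic contexts.

Models that mix local randomizers with more trusting users go back to Avent et al. (2017). Beimel et al. (2020) construct tasks that need both groups. Public data is also known to help in centrally private PAC learning (Alon et al., 2019). The closest mixed-privacy results are those of Lowy et al. (2024) and Zhao et al. (2024), described in Section 1.

### A.3 Technical tools

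Reducing minimax regret to Bayesian regret follows Bubeck et al. (2015). We use the information-theoretic analysis of Thompson sampling due to Russo and Van Roy (2016), with a compressed target as in Dong and Van Roy (2018). Chained mutual information appears in the generalization bounds of Asadi et al. (2018).

The random halfspace query is a form of the mechanism of Duchi et al. (2018). Normalized features like $u(x)$ are used by Chen et al. (2025). Lemma C.2 is a variant of the one-bit simulation of Bassily and Smith (2015). Weakening private messages by spreading contexts over orthogonal coordinates is the device of Zhao et al. (2024), who build on Acharya et al. (2023).

## B Technical details in Section 2

### B.1 Proof of Proposition 2.1

There are finitely many deterministic binary policies, and expected regret is linear under mixing them. By the minimax theorem, some mixture has regret at most $M$ on every discrete environment.

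In a general environment, run this mixture on menus rounded to $\mathcal N$. Compare with the discrete environment that runs the same adversary internally and rounds both the menus and $\theta$. Mean rewards differ by at most $2T^{-2}$. The two interactions can therefore be coupled to agree with probability at least $1-1/T$, and their expected regrets differ by $O(1)$. ∎

### B.2 Key technical results

The server's history $\mathcal H_t$ consists of $O_\tau=(\theta'_\tau,G_\tau,m_\tau,W_\tau)$ for $\tau\le t$. Except when summing over rounds, we fix $t$, condition on $\mathcal H_{t-1}$ and drop the index $t$. Then $\theta'$, $G$, $m$ and the pair $(\theta,A)$ are independent.

Let $x(\vartheta,A)$ be the arm played when $\theta'=\vartheta$, so that $X=x(\theta',A)$. Define
$$\delta=\theta-\bar\theta,\qquad g(\vartheta)=\mathbb E\,x(\vartheta,A),\qquad \omega=\mathbb E\,w(X),\qquad \bar\varrho(\theta')=\mathbb E[X^\top\delta\mid\theta'].$$
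Note that $\|\delta\|\le2$. For $s\ge0$ and an independent standard Gaussian vector $\zeta$, let
$$\mathcal I_s=I\big(\theta+sV^{-1/2}\zeta\,;\,O\big).$$

The Donsker–Varadhan inequality and the bound $e^y\le1+y+y^2$ for $|y|\le1$ give
$$\mathbb E_Pf\le\mathbb E_Qf+\lambda\,\mathbb E_Qf^2+\mathrm{KL}(P\|Q)/\lambda\qquad\text{whenever }\lambda>0\text{ and }|\lambda f|\le1.\tag{2}$$

**Lemma B.1.** We have $dI_d\preceq V_t\preceq(d+T^3)I_d$, and $w(x)\le\min\{d^{-1/2},\|x\|_\Sigma+1/T\}$ for $x\in\mathbb B$. Moreover, for every $s>0$,
$$\sum_t\mathbb E\,\mathcal I_{0,t}\lesssim dL,\qquad\sum_t\mathbb E\,\mathcal I_{s,t}\lesssim dL/s^2.$$

*Proof.* Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\widetilde\Sigma^{1/2}V_{t-1}\widetilde\Sigma^{1/2}$. The update replaces each $\lambda_i$ by $\max(\lambda_i,1)$. Hence $V_t\succeq\widetilde\Sigma^{-1}$ and $0\preceq V_t-V_{t-1}\preceq T^2I_d$, which gives the claims about $V_t$ and $w$. Also,
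$$\operatorname{tr}\big((V_t-V_{t-1})\Sigma_t\big)\le\sum_i(1-\lambda_i)_+\le\log\det V_t-\log\det V_{t-1}.$$
Put $\Delta_1=V_1$ and $\Delta_t=V_t-V_{t-1}$ for $t\ge2$. Since $\operatorname{tr}(V_0\Sigma_1)\le d$, we get $\sum_t\operatorname{tr}(\Delta_t\Sigma_t)\lesssim dL$.

By the chain rule, the first information sum is at most $\log|\mathcal N|\lesssim dL$.

For the second, let $\Xi_t=\Delta_t^{1/2}\theta+s\zeta_t$, where the $\zeta_t$ are independent standard Gaussian vectors, independent of the interaction. Given the whole interaction, $V_t^{-1}\sum_{\tau\le t}\Delta_\tau^{1/2}\Xi_\tau$ has law $N(\theta,s^2V_t^{-1})$. Data processing gives $\mathbb E\,\mathcal I_{s,t}\le I(\Xi_{1:t};O_t\mid\mathcal H_{t-1})$.

Since $\Xi_{1:t}$ and $O_t$ are independent given $(\theta,\mathcal H_{t-1})$,
$$I(\Xi_{1:t};O_t\mid\mathcal H_{t-1})=I(\Xi_{1:t};\theta\mid\mathcal H_{t-1})-I(\Xi_{1:t};\theta\mid\mathcal H_t).$$
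Summing and applying the chain rule bounds the total by $\sum_tI(\Xi_t;\theta\mid\mathcal H_{t-1},\Xi_{1:t-1})$. Comparing with the reference law $N(\Delta_t^{1/2}\bar\theta_t,s^2I_d)$ bounds the $t$th term by $\mathbb E\operatorname{tr}(\Delta_t\Sigma_t)/(2s^2)$. ∎

**Lemma B.2.** Let $Z$ be a function of $\theta$ and independent noise. Then $pI(Z;A)\le pI(Z;S\mid\theta')\le I(Z;O)$, and
$$\mathbb E\big\|\mathbb E[\phi\mid Z,\theta']-\mathbb E[\phi\mid\theta']\big\|^2\le60\,I(Z;O)/b.$$

*Proof.* By independence,
$$I(Z;O)=pI(Z;S\mid\theta')+(1-p)I(Z;W\mid\theta',G,m=0).$$
The first claim follows, because $\theta'$ is independent of $(Z,A)$.

Fix $(Z,\theta')$ and let $v$ be the difference of conditional means in the statement. Since $\|\phi\|\le1$, Pinsker's inequality shows that the corresponding divergence for $S$ is at least $\|v\|^2/2$.

Let $D(G)$ be the same difference of conditional means for $f$. For a unit vector $e$ we have $\mathbb E[G\operatorname{sgn}\langle G,e\rangle]=\sqrt{2/\pi}\,e$. Bessel's inequality therefore gives $\mathbb E_GD(G)^2\ge2\|v\|^2/\pi$. By Pinsker's inequality, the divergence for the private sign is at least $\epsilon^2D(G)^2/18$, whose mean is at least $\epsilon^2\|v\|^2/30$. Finally, $p+(1-p)\epsilon^2\ge b/2$. ∎

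**Lemma B.3.** In either branch of Algorithm 1,
$$\mathbb E\,\bar\varrho(\theta')^2\lesssim\mathcal I_0/b,\qquad\mathbb E\big(g(\theta')^\top\delta\big)^2\lesssim\mathcal I_0/b,\qquad\mathbb E\big(\mathbb E[\|X\|_\Sigma\mid\theta']\big)^2\lesssim\mathcal I_0/a.$$

*Proof.* Let $e=\mathbb E[X\mid\theta,\theta']-g(\theta')$. Since $\mathbb E[\delta\mid\theta']=0$, we have $\bar\varrho=\mathbb E[e^\top\delta\mid\theta']$. Lemma B.2 with $Z=\theta$ gives the first bound.

Next let $\psi$ be either the constant $1$ or the map $u$. Put $M=\mathbb E[\psi(X)X^\top\mid\theta']$ and $M_\theta=\mathbb E[\psi(X)X^\top\mid\theta,\theta']$. Then
$$M\theta=\mathbb E[r\psi(X)\mid\theta,\theta']-(M_\theta-M)\theta.$$
A variance is at most the second moment about any center. Lemma B.2 therefore gives
$$\mathbb E\|M\delta\|^2\le\mathbb E\big\|M\theta-\mathbb E[r\psi(X)\mid\theta']\big\|^2\lesssim\mathcal I_0/b.$$
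For $\psi=1$ this is the second bound. For $\psi=u$,
$$\mathbb E[\|X\|_\Sigma\mid\theta']=\operatorname{tr}(M\Sigma^{1/2})\le\sqrt d\,\|M\Sigma^{1/2}\|_F,\qquad\|M\Sigma^{1/2}\|_F^2=\mathbb E[\|M\delta\|^2\mid\theta'].$$
So the third quantity is $O(d\,\mathcal I_0/b)$.

We now show that it is also $O(\mathcal I_0/p)$. Fix $\theta'$. Let $P_\theta$ be the law of $(X,r)$ given $\theta$, and $\bar P$ its average over $\theta$. Let $\nu$ be the $X$-marginal of $\bar P$. Let $P'_\theta$ be the law under which $X\sim\nu$ and $r$ has mean $X^\top\theta$.

Write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. The distance $H(P'_\theta,P_\theta)$ equals the distance between the $X$-marginals, which is at most $H(P_\theta,\bar P)$. By the triangle inequality,
$$\mathbb E_{x\sim\nu}\big(x^\top\theta-\mathbb E_{\bar P}[r\mid X=x]\big)^2\le4H^2(P'_\theta,\bar P)\le16\,\mathrm{KL}(P_\theta\|\bar P).$$
Averaged over $\theta$, the left side is at least $\mathbb E_\nu\|x\|_\Sigma^2$. Hence $\mathbb E\|X\|_\Sigma^2\le16\,\mathcal I_0/p$. To finish, note that $\min(d/b,1/p)\le2/a$. ∎

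### B.3 Correlation between the menu and the parameter

In this subsection and the next, $p\Lambda\ge1$. Let $F(\vartheta,A)=\max_{x\in A}\{x^\top\vartheta+2\ell z\,w(x)\}$. The expected regret of the round equals
$$D_1+D_2+2\ell z\omega-\mathbb E\bar\varrho,\tag{3}$$
where
$$D_1=\mathbb E\max_{x\in A}x^\top\theta-\mathbb EF(\theta',A),\qquad D_2=\mathbb E[X^\top(\theta'-\bar\theta)]=\mathbb E[g(\theta)^\top\delta].$$

**Lemma B.4.** Let $z_j=2^jz$, and let $N\lesssim L$ be the least integer with $z_N\ge2\sqrt{d+T^3}$. Then
$$D_1\lesssim N\ell z\omega+\frac{\ell}{pz\sqrt d}\sum_{j<N}z_j^2\,\mathcal I_{z_j}+\frac{L^2}T.$$

*Proof.* Let $\mathsf B$ be an independent standard Brownian motion in $\mathbb R^d$. Put $Y_j=\theta+V^{-1/2}\mathsf B(z_j^2)$ for $0\le j<N$, and $Y_N=\bar\theta$.

Let $P$ be the law of $(\theta,\mathsf B,A)$, and let $Q$ be the law with $A$ replaced by an independent copy. Write $F=F(\theta,A)$. Under $Q$, the pair $(\theta,A)$ is distributed as $(\theta',A)$.

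Let $\mathcal G_j$ be the event that $|x^\top(Y_j-\theta)|\le\ell z_jw(x)$ for all $x\in A$. For $j<N$, a Gaussian union bound shows that it fails with probability at most $T^{-3}$, under both $P$ and $Q$. The event $\mathcal G_N$ always holds, because $\|\delta\|_V\le z_N$.

*Step 1: approximation under $Q$.* Let $\widehat F_j(Y_j,A)=\mathbb E_Q[F\mid Y_j,A]$. Under $Q$, let $\theta''$ be a conditionally independent copy of $\theta$ given $(Y_j,A)$.

The difference $F(\theta,A)-F(\theta'',A)$ has a symmetric law and is at most $x(\theta,A)^\top(\theta-\theta'')$. The latter is always at most $2$. It is at most $2\ell z_jw(x(\theta,A))$ when $\mathcal G_j$ holds for both copies. By Jensen's inequality and $w\le d^{-1/2}$,
$$\mathbb E_Q|\widehat F_j-F|\lesssim\ell z_j\omega+T^{-3},\qquad\mathbb E_Q(\widehat F_j-F)^2\lesssim\ell^2z_j^2\omega/\sqrt d+T^{-3}.\tag{4}$$

*Step 2: clipping.* Define
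$$F_j^\pm=\max_{x\in A}\{x^\top Y_j+\ell(2z\pm z_j)w(x)\}.$$
The interval $[F_j^-,F_j^+]$ has length at most $2\ell z_j/\sqrt d$, and it contains $F$ on $\mathcal G_j$. Also $|F|\le M:=1+2\ell$ always.

Let $\varphi_j(Y_j,A)$ be $\widehat F_j$ projected onto $[F_j^-,F_j^+]$ and then onto $[-M,M]$. On $\mathcal G_j$, both projections move the value toward $F$ without passing it. Hence, on $\mathcal G_j$,
$$\varphi_j\in[F_j^-,F_j^+],\qquad|\varphi_j-F|\le\min\big\{|\widehat F_j-F|,\ 2\ell z_j/\sqrt d\big\}.\tag{5}$$
On $\mathcal G_0$ we also have $\varphi_0\ge F_0^-\ge\max_{x\in A}x^\top\theta$. Together with (4), this gives
$$D_1\le\mathbb E_P\varphi_0-\mathbb E_Q\varphi_0+O(\ell z\omega+MT^{-3}).$$

*Step 3: chaining.* Since $\varphi_N$ depends only on $A$, it has the same mean under $P$ and $Q$. It remains to bound $(\mathbb E_P-\mathbb E_Q)(\varphi_j-\varphi_{j+1})$ for each $j<N$.

Let $f_j$ be $\varphi_j-\varphi_{j+1}$ clipped at $\pm6\ell z_j/\sqrt d$. By (5), clipping has no effect on $\mathcal G_j\cap\mathcal G_{j+1}$, so it changes either mean by $O(MT^{-3})$. By (4) and (5),
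$$\mathbb E_Qf_j^2\lesssim\ell^2z_j^2\omega/\sqrt d+M^2T^{-3}.$$

The function $f_j$ depends only on $(Y_j,Y_{j+1},A)$. The divergence between the laws of this triple under $P$ and $Q$ is $I(Y_j;A)$, which is at most $\mathcal I_{z_j}/p$ by Lemma B.2.

Apply (2) with $\lambda=z\sqrt d/(6\ell z_j^2)$. Then $|\lambda f_j|\le z/z_j\le1$ and $\lambda\le\sqrt d$, so
$$(\mathbb E_P-\mathbb E_Q)f_j\lesssim\ell z\omega+\frac{\ell z_j^2\,\mathcal I_{z_j}}{pz\sqrt d}+\sqrt dM^2T^{-3}.$$
Summing over $j$ completes the proof. ∎

### B.4 Learning from the rewards

The next lemma reproduces $g$ from its values at a random point, with weights whose $L^1$ norms are uniformly bounded.

**Lemma B.5.** Let $\mu$ be a finitely supported law, $g$ a map from its support to $\mathbb R^d$, and $n\ge1$ an integer. There is a kernel $\kappa$ such that the operator $(\mathcal Kf)(\vartheta)=\mathbb E_{\vartheta'\sim\mu}[\kappa(\vartheta,\vartheta')f(\vartheta')]$ satisfies:

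1. $\mathcal Kg=g$ outside a set of mass at most $2^{-n}$, on which $\mathcal Kg=0$;
2. $\mathbb E_{\mu\otimes\mu}\kappa^2\le nd$;
3. $\mathbb E_{\vartheta'\sim\mu}|\kappa(\vartheta,\vartheta')|\le\sqrt{2d}$ for every $\vartheta$;
4. $\mathbb E_\mu\|\mathcal Kf\|^2\le n\,\mathbb E_\mu\|f\|^2$ for every vector-valued $f$.

*Proof.* Let $E_1$ be the support of $\mu$. Recursively, set
$$\Gamma_j=\mathbb E_\mu[gg^\top\mathbf 1_{E_j}],\qquad\tau_j=g^\top\Gamma_j^\dagger g,\qquad E_{j+1}=\{\vartheta\in E_j:\mu(E_j)\tau_j(\vartheta)>2d\}.$$
Since $\mathbb E_\mu[\tau_j\mathbf 1_{E_j}]\le d$, Markov's inequality gives $\mu(E_{j+1})\le\mu(E_j)/2$.

For $j\le n$ and $\vartheta\in E_j\setminus E_{j+1}$, put
$$\kappa(\vartheta,\vartheta')=g(\vartheta)^\top\Gamma_j^\dagger g(\vartheta')\mathbf 1_{E_j}(\vartheta').$$
Put $\kappa(\vartheta,\cdot)=0$ for $\vartheta\in E_{n+1}$.

Property 1 holds because $g(\vartheta)$ lies in the range of $\Gamma_j$ for $\vartheta\in E_j$. On $E_j\setminus E_{j+1}$ we have $\mathbb E_{\vartheta'}\kappa^2=\tau_j(\vartheta)$. This gives property 2 and, by Cauchy–Schwarz, property 3.

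On the same set, each coordinate of $\mathcal Kf$ equals the orthogonal projection in $L^2(E_j,\mu)$ of that coordinate of $f$ onto the span of the coordinates of $g$. Summing over $j$ gives property 4. ∎

**Lemma B.6.** If $p\le\epsilon^2/d$, then $D_2\lesssim\sqrt{\mathcal I_0/a}$. If $p>\epsilon^2/d$, then with $\lambda=\frac13\sqrt{d/(aT)}$,
$$D_2\lesssim\ell z\omega+\sqrt{\frac{dL\,\mathcal I_z}b}+\sqrt{\frac{L\,\mathcal I_0}b}+\lambda L+\frac{\mathcal I_0}{a\lambda}+\frac1T.$$

*Proof.* By Cauchy–Schwarz and Lemma B.3,
$$D_2\le\big(\mathbb E\|\delta\|^2_{\Sigma^\dagger}\big)^{1/2}\big(\mathbb E\|g(\theta)\|_\Sigma^2\big)^{1/2}\le\sqrt{d\,\mathbb E(g(\theta')^\top\delta)^2}\lesssim\sqrt{d\,\mathcal I_0/b}.$$
If $p\le\epsilon^2/d$, then $d/b\le2/a$, which proves the first claim.

Now let $p>\epsilon^2/d$, so that $a\le2p$. Let $Y=\theta+zV^{-1/2}\zeta$. Using fresh randomness, draw $Z$ from the conditional law of $\theta$ given $Y$. Then $(Z,Y)$ has the law of $(\theta,Y)$, and $I(Z;O)\le\mathcal I_z$.

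Let $A'$ be a copy of $A$ that is independent of everything else. The Gaussian union bound from Lemma B.4 gives
$$D_2=\mathbb E[x(Z,A')^\top(Z-\theta)]+\mathbb E[g(Z)^\top\delta]\le2\ell z\omega+4T^{-3}+\mathbb E[g(Z)^\top\delta].$$

Apply Lemma B.5 to the posterior of $\theta$, with $n=\lceil\log_2T\rceil$. Set $h(\cdot,A)=\mathcal K\,x(\cdot,A)$. By property 1,
$$\mathbb E[g(Z)^\top\delta]\le\mathbb E[h(Z,A')^\top\delta]+2/T.$$

Properties 3 and 4 give $|h^\top\delta|\le3\sqrt d$ and $\mathbb E(h(Z,A')^\top\delta)^2\le4n$. Assumption 2.1 gives $3\lambda\sqrt d\le1$. Moreover, $I((\theta,Z);A)=I(\theta;A)\le\mathcal I_0/p$. Applying (2) to $-h^\top\delta$ yields
$$\mathbb E[h(Z,A')^\top\delta]\le\mathbb E[h(Z,A)^\top\delta]+4n\lambda+\mathcal I_0/(p\lambda).$$

Finally, let $\varrho(Z,\theta')=\mathbb E[r-X^\top\bar\theta\mid Z,\theta']$. Its conditional mean given $\theta'$ is $\bar\varrho(\theta')$. Since $\theta'$ is independent of $(\theta,Z,A)$,
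$$\mathbb E[h(Z,A)^\top\delta]=\mathbb E[\kappa(Z,\theta')X^\top\delta]=\mathbb E[\kappa\,(\varrho-\bar\varrho)]+\mathbb E[(\mathcal K\bar\varrho)(Z)].$$
The first term is $O(\sqrt{nd\,\mathcal I_z/b})$ by property 2 and Lemma B.2. The second is $O(\sqrt{n\,\mathcal I_0/b})$ by property 4 and Lemma B.3. ∎

### B.5 Proof of Theorem 2.1

*Case 1: $p\Lambda\ge1$.* Lemmas B.1 and B.3 and Cauchy–Schwarz give
$$\sum_t\mathbb E\,\omega_t+\sum_t\mathbb E|\bar\varrho_t|\lesssim\sqrt{dTL/a}.$$
Sum (3) over rounds, using Lemmas B.4 and B.6 and the information bounds of Lemma B.1. The Bayesian regret is at most a constant times
$$L^2z\sqrt{\frac{dT}a}+L\,\frac dz\sqrt{\frac Tb}+L^{5/2}\frac{\sqrt d}{zp}\ \lesssim\ L^{5/2}\Big(\frac{z\Lambda}{\sqrt d}+\frac{\sqrt d\,B}z\Big),$$
where $B=\max\{\sqrt{dT/b},1/p\}$.

Since $\Lambda/d\le B\le\Lambda$, the choice $z=\sqrt{dB/\Lambda}$ lies in $[1,\sqrt d]$. It gives regret $O(L^{5/2}\sqrt{\Lambda B})$. Because $\Psi_1^2=\Lambda\sqrt{dT/b}$, we have $\sqrt{\Lambda B}\le\Psi$.

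*Case 2: $p\Lambda<1$.* Here $\Psi\ge\Lambda$. Since $\max_{x\in A}x^\top\theta\le U_{\gamma(\theta)}(A)$, the regret of one round is at most
$$\big(\mathbb EU_{\gamma(\theta)}(A)-\mathbb EU_{\gamma(\theta')}(A)\big)+\mathbb E\big[\gamma(\theta')\|X\|_{\widetilde\Sigma}\big]-\mathbb E\bar\varrho.$$

Let $U=(U_\gamma(A))_{\gamma\in\mathcal R}$. The first term is at most $\mathbb E\|\mathbb E[U\mid\theta]-\mathbb EU\|$, which is $O(\sqrt{L\,\mathcal I_0/b})$ by Lemma B.2.

Since $\mathbb E\gamma(\theta')^2\le1+4d$, Lemma B.3 bounds the remaining two terms by $O(\sqrt{d\,\mathcal I_0/a}+\sqrt d/T)$. Summing with Lemma B.1 gives regret $O(L\Lambda)$.

Proposition 2.1 now yields the bound on $\mathfrak R$. ∎

## C Technical details in Section 3

Fix a policy and write $L_0=\log T$.

### C.1 Messages as Gaussian measurements

**Lemma C.1.** Fix an action rule and an $\epsilon$-LDP channel. Suppose the menu has a finitely supported law $\nu$ that does not depend on $\theta$. Then the private message has law $P_\theta=(1+h^\top\theta)P_0$ for a vector-valued function $h$ with $\mathbb E_0h=0$ and
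$$\|h\|\le\min\{1,\ 2\epsilon\lambda(\nu)\},\qquad\text{where }\lambda(\nu)=\sup_{\|e\|=1}\mathbb E_\nu\max_{x\in A}|e^\top x|.$$

*Proof.* Relative to $\theta=0$, the raw data have density $1+rX^\top\theta$. So $h(W)=\mathbb E_0[rX\mid W]$, which has mean zero and norm at most one.

The density $q(\cdot\mid S)$ of the channel with respect to $P_0$ lies in $[e^{-\epsilon},e^\epsilon]$. Since $\mathbb E_0[rX]=0$, we have $h(\cdot)=\mathbb E_0[(q(\cdot\mid S)-1)rX]$. The bound follows from $|q-1|\le2\epsilon$. ∎

Given the menu and the action, a public reward has the same form, with $h(r)=rX$.

**Lemma C.2 (Simulator).** Let $P_\theta=(1+h^\top\theta)P_0$ with $\|h\|\le1$ and $\mathbb E_0h=0$. Put $s=(32L_0)^{-1/2}$, and proceed as follows.

1. Draw $W',W''$ independently from $P_0$ and set $v=(h(W')-h(W''))/s$.
2. Observe $\Xi=v^\top\theta+\eta$, where $\eta\sim N(0,1)$.
3. Output $W'$ with probability $\frac12(1+\mathrm{clip}_{[-1,1]}(s\Xi))$, and $W''$ otherwise.

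Then $\mathbb E\|v\|^2=64L_0\,\mathbb E_0\|h\|^2$. If $\|\theta\|\le1/4$, the law of the output is within $T^{-4}$ of $P_\theta$ in total variation.

*Proof.* The formula for $\mathbb E\|v\|^2$ follows from $\mathbb E_0h=0$.

Let $c=sv^\top\theta\in[-\frac12,\frac12]$. Suppose $W'$ were selected with probability exactly $(1+c)/2$. Then each of the two branches would contribute density $\frac12(1+h^\top\theta)$, so the output would have law $P_\theta$.

Clipping changes the selection probability by at most $\mathbb E(s|\eta|-\frac12)_+\le e^{-1/(8s^2)}=T^{-4}$. ∎

**Small dimensions.** Consider a fixed menu made of the arms $\pm e_1$, with $\theta=\pm e_1/(8\sqrt{bT})$. By Lemma C.1 and $\mathrm{KL}\le\chi^2$, either transcript has divergence at most $1/16$ from the transcript at $\theta=0$. Pinsker's inequality then gives
$$\mathfrak R\gtrsim\sqrt{T/b}\gtrsim1.\tag{6}$$

Since $\Psi\le2\Lambda\le2d^{3/2}\sqrt{T/b}$, this proves both theorems when $d\le C_0L_0^2$. From now on $d>C_0L_0^2$, where $C_0$ is a sufficiently large absolute constant.

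### C.2 Lower bound construction

We use $\bar d=kd_0\le d$ coordinates, divided into $k$ blocks of size $d_0$. For a vector $v$, let $v_{(l)}$ be its $l$th block. Draw $\theta\sim N(0,\sigma^2I_{\bar d})$ with $\sigma^2\le1/(100d)$. Then $\mathbb P(\|\theta\|>1/4)\le e^{-d}$.

**The ideal process.** In the ideal process, private messages and public rewards are produced by the simulator. A *record* contains the server's coins and history, the simulator's variables $(W',W'',v,\Xi)$, and some of the hints defined below.

The parameter enters the record only through linear Gaussian observations, whose coefficients are determined by the record and independent randomness. Hence $\theta$ given the record is $N(\bar\theta,\Sigma)$, with $0\prec\Sigma\preceq\sigma^2I_{\bar d}$.

**Hints and planted menus.** For a parameter $\rho$ with $\rho^2\le1/2$, a *hint* is
$$y=\rho\,\Sigma^{-1/2}(\theta-\bar\theta)+\sqrt{1-\rho^2}\,\xi,$$
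where $\xi$ is a fresh standard Gaussian vector. Equivalently,
$$\theta=\bar\theta+\Sigma^{1/2}\big(\rho y+\sqrt{1-\rho^2}\,\zeta\big),\tag{7}$$
where $y$ and $\zeta$ are independent standard Gaussian vectors, independent of the record so far. Recording a hint multiplies $\Sigma$ by $1-\rho^2$.

For block $l$, draw $J_l$ uniformly from $[K_0]$, where $K_0\le K$. Set $y_{l,J_l}=y_{(l)}$, and draw the other $y_{l,j}$ independently from $N(0,I_{d_0})$.

The $l$th *planted menu* has arms $\operatorname{sgn}(y_{l,j})/\sqrt{d_0}$ placed in block $l$, and is padded with zero vectors to size $K$. Given the earlier record, the lists $(y_{l,j})$ and $\zeta$ are jointly independent of $(J_1,\dots,J_k)$.

**The real environment.** The adversary draws $\theta$ as above, and uses the parameter $0$ instead if $\|\theta\|>1/4$. It generates menus by the same rules as in the ideal process. After seeing a real message, it draws the simulator's variables from their ideal conditional law given $\theta$, the past, the published rules and that output. It can then compute $(\bar\theta,\Sigma)$ without access to the server's coins.

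The real and ideal processes have the same transition kernels, except for the law of the message. Let $\mathrm{TV}_t$ be the total variation distance between the two message laws in round $t$, given $\theta$ and the record. Suppose that
$$\mathbb E_{\rm ideal}\big[\mathrm{TV}_t\,\mathbf 1\{\|\theta\|\le1/4\}\big]\lesssim T^{-2}\quad\text{for all }t.\tag{8}$$
Then the processes can be coupled to agree with probability $1-O(1/T)$.

The conditional expected regret of a round is a function of $\theta$ and the record, with values in $[0,2\|\theta\|]$. So the real expected regret is at least the ideal one minus $O(1)$. By (6), this loss affects only constants. It therefore suffices to verify (8) and to bound the ideal regret.

**Lemma C.3.** In the ideal process, suppose that
$$\rho^2\,\mathbb E[\text{number of recorded hints}]\le1,\qquad\sigma^2\sum_t\mathbb E\|v_t\|^2\le\bar d,\qquad\rho^2d_0\ge800\log(2K_0).\tag{9}$$
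Consider a planted menu from a uniformly random block. If the policy selects the planted index with probability at most $10^{-3}$, its expected regret on this menu is at least $\sigma\rho\sqrt{d_0}/20$.

*Proof.* A measurement increases $\log\det(\sigma^2\Sigma^{-1})$ by at most $\sigma^2\|v\|^2$. A recorded hint increases it by at most $2\bar d\rho^2$. Its mean therefore never exceeds $3\bar d$. By the AM–GM and Jensen inequalities,
$$\mathbb E\operatorname{tr}(\Sigma^{1/2})\ge\bar d\,\sigma e^{-3/2}.$$

Let $x^*$ be the planted arm and $\mu=\rho\sqrt{d_0}$. By (7), averaging over the block,
$$\mathbb E[x^{*\top}\theta]=\sqrt{2/\pi}\,\mu\,\mathbb E\operatorname{tr}(\Sigma^{1/2})/\bar d\ge\sigma\mu/6.$$

Next, split $x^{*\top}\theta$ according to (7). The contributions of $\bar\theta$, of $\zeta$, and of the other blocks of $y$ each have $L^2$ norm at most $\sigma$, because these vectors are independent of $x^*$. The planted block of $y$ contributes at most $\sigma\mu$. Hence $\|x^{*\top}\theta\|_{L^2}\le\sigma(\mu+3)$.

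The decoys are scaled Rademacher vectors independent of $\theta$. Their largest absolute mean reward has expectation at most $\sigma\sqrt{2\log(2K_0)}\le\sigma\mu/20$.

By Cauchy–Schwarz, the regret is at least
$$\sigma\big\{\mu/6-10^{-3/2}(\mu+3)-\mu/20\big\}\ge\sigma\mu/20.\qquad∎$$

### C.3 Proof of Theorem 3.1

Let $C_1$ be a large absolute constant, fixed before $C_0$. Let $c_1$ be a small absolute constant, fixed after $C_0$. Set
$$d_0=\big\lceil\max\{da/b,\ C_0L_0^2\}\big\r\rceil,\qquad k=\lfloor d/d_0\rfloor,\qquad K_0=d,$$
$$n=\lceil C_1\sqrt{d_0}\rceil,\qquad\rho^2=1/n,\qquad\sigma^2=\frac{c_1\bar d}{L_0^3aT}.$$
Then $d_0\le d$, $\bar d\ge d/2$, $n\le T/2$ and $\sigma^2\le c_1/d$.

Divide time into $n$ epochs of length $\lfloor T/n\rfloor$, and use zero menus in any remaining rounds. At the start of an epoch, draw one hint and its $k$ planted menus, and add them to the record. In each round of the epoch, show one of these menus uniformly at random.

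*Step 1: conditions (8) and (9).* Given the record, the menu law $\nu$ does not depend on $\theta$. Lemma C.2 therefore gives (8).

The blocks are orthogonal, so
$$\lambda(\nu)\le\sup_{\|e\|=1}\frac1k\sum_l\|e_{(l)}\|\le k^{-1/2}.$$
Since $da/b\ge1$, we have $1/k\le2d_0/d\lesssim L_0^2a/b$. Lemmas C.1 and C.2 give
$$\sigma^2\,\mathbb E\|v_t\|^2\le64\sigma^2L_0\big(p+4\epsilon^2/k\big)\le\bar d/T\tag{10}$$
for small $c_1$. There are $n=\rho^{-2}$ recorded hints. Also $\rho^2d_0\ge\sqrt{d_0}/(2C_1)\ge800\log(2d)$ for large $C_0$. Thus (9) holds.

*Step 2: the planted indices stay hidden.* Fix an epoch, and let $\Sigma$ be the covariance just before its hint. Let $B_l=\sum_t\|(\Sigma^{1/2}v_t)_{(l)}\|^2$, summed over the epoch. By (10), the average of $\mathbb EB_l$ over blocks is at most $d_0/n$. With $\bar B=3000\,d_0/n$, the average of $\mathbb P(B_l>\bar B)$ is therefore at most $1/3000$.

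Fix a block $l$ and a round $t$ of the epoch. Condition on the earlier record, all lists, $\zeta$, and the planted indices of the other blocks. Then $J_l$ is uniform, and by (7),
$$\theta=\theta_0+\rho\,\Sigma^{1/2}y_{l,J_l},$$
where $\theta_0$ is fixed and $y_{l,j}$ is embedded in block $l$. Within the epoch, the server and the simulator depend on $J_l$ only through the measurements $\Xi$.

Stop their joint transcript just before the measurement that would take the running sum in $B_l$ above $\bar B$. Let $P_j$ be the law of the stopped transcript when $J_l=j$. Let $P_\circ$ be its law when the measurements use $\theta_0$. With $\widehat C=K_0^{-1}\sum_jy_{l,j}y_{l,j}^\top$, the chain rule gives
$$\frac1{K_0}\sum_j\mathrm{KL}(P_\circ\|P_j)=\frac{\rho^2}2\,\mathbb E_\circ\sum_\tau\big\|(\Sigma^{1/2}v_\tau)_{(l)}\big\|_{\widehat C}^2\le\frac{\rho^2\bar B}2\|\widehat C\|_{\rm op}.$$

The operator norm of a $K_0\times d_0$ standard Gaussian matrix has mean at most $\sqrt{K_0}+\sqrt{d_0}$ and variance at most one. Hence $\mathbb E\|\widehat C\|_{\rm op}\le5$.

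For each $j$, consider the event that the transcript is not stopped before round $t$ and the policy would select index $j$ on menu $l$ in that round. These events are disjoint. Apply Pinsker's inequality to each, average over $j$ and $l$, and remove the conditioning. The probability of selecting the planted index in round $t$ is then at most
$$\frac1{3000}+\frac1{K_0}+\sqrt{\frac{5\rho^2\bar B}4}\le\frac1{3000}+\frac1d+\frac{62}{C_1}\le10^{-3}.$$

*Step 3: conclusion.* Lemma C.3 applies in at least $T/2$ rounds. Therefore
$$\mathfrak R\gtrsim T\sigma d_0^{1/4}\gtrsim L_0^{-3/2}\sqrt{dT/a}\,(da/b)^{1/4}=L_0^{-3/2}\,\Psi_1.\qquad∎$$

### C.4 Proof of Theorem 3.2

If $p>\sqrt{b/(dT)}$, then $\Psi\le2\Psi_1$ and Theorem 3.1 suffices. Otherwise $p\Lambda\le\sqrt{db/a}\le d$. For a small absolute constant $c_2$, set
$$k=1,\quad d_0=d,\quad K_0=T^4,\quad\sigma^2=\frac1{100d},\quad\alpha=\frac{c_2\Lambda}{L_0T}\le1,\quad\rho^2=\frac1{2+p\alpha T}.$$

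Each round is independently *live* with probability $\alpha$. A live round shows a planted menu built from a fresh hint. Other rounds show the zero menu.

On public rounds, the menu and its hint are recorded. On private rounds they are not, and the ideal process simulates the message for the *null* menu law $\nu$. Under $\nu$, a live menu consists of $K_0$ decoys and no planted arm.

*Step 1: private messages do not reveal the planting.* Fix the record, and let $q$ and $P_0$ be as in Lemma C.1 for the null law. For a message value $o$, put
$$\psi(A)=\mathbb E_0\big[q(o\mid S)\,(1,rX)\mid A\big],$$
so that $\|\psi\|^2\le2e^2$.

Averaged over $\theta\sim N(\bar\theta,\Sigma)$, the real menu has law $\nu$. So the real and null message densities at $o$ are, respectively, $\langle\mathbb E[\psi\mid\theta],(1,\theta)\rangle$ and $\langle\mathbb E\psi,(1,\theta)\rangle$.

Rounds that are not live contribute equally to both, so condition on a live round. Write $y_1,\dots,y_{K_0}$ for the list, and let $\psi_j(y_j)=\mathbb E[\psi\mid y_j]-\mathbb E\psi$. The list entries are marginally independent, so the $\psi_j(y_j)$ are mutually orthogonal projections of $\psi$. Hence $\sum_j\mathbb E\|\psi_j\|^2\le2e^2$.

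The hint $y$ occupies a uniformly random position, so
$$\mathbb E[\psi\mid\theta]-\mathbb E\psi=\frac1{K_0}\sum_j\mathbb E[\psi_j(y)\mid\theta].$$
By Jensen's inequality, this difference has mean squared norm at most $2e^2/K_0$.

Integrating over $o\sim P_0$, the real and null message laws have mean total variation distance $O(K_0^{-1/2})=O(T^{-2})$ on $\{\|\theta\|\le1/4\}$. Together with Lemma C.2, this proves (8).

*Step 2: condition (9).* The expected number of recorded hints is $p\alpha T\le\rho^{-2}$.

Since $p\alpha T\le c_2d/L_0$,
$$\rho^2d\ge\min\{d/4,\ L_0/(2c_2)\}\ge800\log(2K_0).$$

The maximal inequality for sub-Gaussian variables gives $\lambda(\nu)\le\alpha\sqrt{2\log(2K_0)/d}$. Using $\Lambda^2/T\le d^3/\epsilon^2$, for small $c_2$ we obtain
$$\sigma^2\sum_t\mathbb E\|v_t\|^2\le\frac{64L_0T}{100d}\Big(p\alpha+\frac{8\epsilon^2\alpha^2\log(2K_0)}d\Big)\le c_2+26c_2^2d\le d.$$

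*Step 3: conclusion.* In the ideal process, the planted index is independent of the earlier record and the current menu. It is therefore selected with probability at most $1/K_0\le10^{-3}$. Applying Lemma C.3 to the live rounds gives
$$\mathfrak R\gtrsim\alpha T\sigma\rho\sqrt d\gtrsim\frac{\alpha T}{\sqrt{2+p\alpha T}}\gtrsim\frac1{L_0}\min\big\{\Lambda,\sqrt{\Lambda/p}\big\}.$$
Combining this with Theorem 3.1 completes the proof. ∎

## References

Acharya, J., Canonne, C., Sun, Z., and Tyagi, H. (2023). Unified lower bounds for interactive high-dimensional estimation under information constraints. *NeurIPS*.

Alon, N., Bassily, R., and Moran, S. (2019). Limits of private learning with access to public data. *NeurIPS*.

Asadi, A., Abbe, E., and Verdú, S. (2018). Chaining mutual information and tightening generalization bounds. *NeurIPS*.

Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3.

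Avent, B., Korolova, A., Zeber, D., Hovden, T., and Livshits, B. (2017). BLENDER: Enabling local search with a hybrid differential privacy model. *USENIX Security*.

Bassily, R. and Smith, A. (2015). Local, private, efficient protocols for succinct histograms. *STOC*.

Beimel, A., Korolova, A., Nissim, K., Sheffet, O., and Stemmer, U. (2020). The power of synergy in differential privacy: Combining a small curator with local randomizers. *ITC*.

Bubeck, S., Dekel, O., Koren, T., and Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.

Chen, F., Li, J., Rakhlin, A., and Simchi-Levi, D. (2025). Beyond covariance matrix: The statistical complexity of private linear regression. arXiv:2502.13115.

Chen, F. and Rakhlin, A. (2025). Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928.

Chu, W., Li, L., Reyzin, L., and Schapire, R. (2011). Contextual bandits with linear payoff functions. *AISTATS*.

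Dong, S. and Van Roy, B. (2018). An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*.

Duchi, J., Jordan, M., and Wainwright, M. (2018). Minimax optimal procedures for locally private estimation. *JASA*, 113.

Han, Y., Liang, Z., Wang, Y., and Zhang, J. (2021). Generalized linear bandits with local differential privacy. *NeurIPS*.

Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

Li, J., Simchi-Levi, D., and Wang, Y. (2024). On the optimal regret of locally private linear contextual bandit. arXiv:2404.09413.

Lowy, A., Li, Z., Huang, T., and Razaviyayn, M. (2024). Optimal differentially private model training with public data. *ICML*.

Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*, 17.

Zhao, Z., Jiang, F., and Yu, Y. (2024). Contextual dynamic pricing: Algorithms, optimality, and local differential privacy constraints. arXiv:2406.02424.

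Zheng, K., Cai, T., Huang, W., Li, Z., and Wang, L. (2020). Locally differentially private (contextual) bandits learning. *NeurIPS*.
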